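\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\E{\mathcal{E}}
\def\Ekin{\mathcal{E}_{\mathrm{kin}}}
\def\G{\mathcal{G}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\Cset{\mathcal{C}}
\def\Qset{\mathcal{Q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Critical points, energy barriers and long-time behavior of the discrete Hu--Cai model with concave metabolic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the Hu--Cai network energy on a finite connected graph, with metabolic exponent $0<\gamma<1$ and a Newtonian or power-law fluid. It is known that every spanning tree supports a local minimizer and that local minimizers are loop-free. We determine all critical points. They correspond bijectively to the feasible flow patterns without directed cycles, and the Morse index of each equals its number of independent loops. For generic sources we count the critical points of each index by the Tutte polynomial. We also find the homotopy type of every sublevel set, and with it the exact energy barriers between local minimizers. Finally, we prove that every trajectory of the gradient flow with positive initial conductivities converges. The initial data attracted by a critical point with $k$ loops form a set of codimension exactly $k$, and almost every network becomes loop-free in finite time. The convergence and codimension results also hold for the original Hu--Cai adaptation law and for the Physarum dynamics with flux exponent in $(1,2)$.

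\section{Introduction}

The model of Hu and Cai \cite{HC} describes a biological transportation network, such as the veins of a leaf or a bed of blood vessels, by assigning a conductivity to each edge of a finite graph. The conductivities determine the fluxes through the Kirchhoff law. The energy of the network is the power needed for pumping plus a metabolic cost, which grows like the conductivity raised to an exponent $\gamma$. Throughout the paper the graph is connected and $0<\gamma<1$, so that the energy is nonconvex.

The minimizers of this energy are well understood. Burger, Haskovec, Markowich and Ranetbauer \cite{BHMR} showed that global minimizers are loop-free. Haskovec and Vyb\'\i ral \cite[Theorem 1]{HV} showed that every spanning tree supports a local minimizer. In terms of fluxes, the link between trees and local minima goes back at least to \cite{Ban}; see also \cite{GJY}. The strongest result known to us is due to Alkhaled, Haskovec and Nik \cite[Theorem 3]{AHN}. For every power-law fluid, they prove that local minimizers are loop-free and that each spanning tree supports a strict local minimizer. Extending \cite{HKM}, they also construct a global gradient flow, which is unique if vanished edges are not allowed to reappear. These theorems do not say which other critical points exist, how deep the local minima are, or whether the gradient flow reaches one of them. We answer the three questions for every power-law fluid.

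Our first aim is to describe the whole energy landscape. Theorem \ref{thm:crit} shows that there is exactly one critical point for every feasible flow pattern without directed cycles. Each is nondegenerate, with Morse index equal to its number of independent loops. The results on minimizers quoted above are the case of index zero. Theorem \ref{thm:top} identifies every sublevel set, up to homotopy, with an explicit polytopal complex, and this gives the exact depth of every local minimum. Theorem \ref{thm:count} counts the critical points. If no nonempty proper set of vertices has zero total source, then the number $N_k$ of critical points of index $k$ is given by
\[
 \sum_{k\ge0}N_kt^k=(1+t)^{|E|-|V|+1}\,T_G\Big(1,\frac1{1+t}\Big),
\]
where $T_G$ is the Tutte polynomial of the graph $G=(V,E)$. For other sources the coefficients are upper bounds.

Our second aim is to show that adaptation produces loop-free networks. By Theorem \ref{thm:dyn}, every trajectory of the gradient flow with positive initial conductivities converges to a critical point. The basin of a critical point with $k$ loops has Hausdorff dimension $|E|-k$, and for almost every initial datum all loops disappear in finite time. Apart from the finite time, the same holds for the Newtonian adaptation law of \cite{HC} and for the Physarum dynamics $\dot C_e=|Q_e|^\mu-C_e$ of \cite{TKN} with $1<\mu<2$. For the convex case $\mu=1$, see \cite{BMV}. The main difficulty is that critical points typically lie on the boundary of the set of conductivities. There the gradient is unbounded, and the pressures may be discontinuous, as an example in the appendix of \cite{HV} shows. We handle this by a sensitivity estimate for the Kirchhoff law that remains valid when the network falls apart, and by continuing the flow beyond the extinction of edges so that it becomes bi-Lipschitz.

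Several ideas come from other settings. That a concave potential has one critical point in each bounded region of a hyperplane arrangement was used by Varchenko \cite{Var} for logarithmic potentials. Abrams and Kenyon \cite{AK} used it to match acyclic orientations with conductances having prescribed edge energies. Counting bounded regions by Euler characteristics is due to Zaslavsky \cite{Zas}. The specialization of $T_G$ above appears in the enumeration of acyclic partial orientations by Gessel and Sagan \cite{GS}. Instability of non-sparse fixed points was observed for a related iteration in signal processing in \cite{GR}. Near the saddles we use the invariant cone argument of stable manifold theory and the retract principle of Wa\.zewski \cite{Waz}.

Section \ref{sec:model} sets up the model. Section \ref{sec:structure} treats the critical points and the sublevel sets and closes with two examples. Section \ref{sec:dyn} is devoted to the dynamics. The estimates for the Kirchhoff law are proved in the Appendix, independently of the theorems.

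\section{The model}\label{sec:model}

Let $G=(V,E)$ be a finite connected simple graph with edge lengths $L_e>0$. Let $S\in\R^V$ be a nonzero vector of sources and sinks with $\sum_iS_i=0$. We fix a reference orientation of the edges and write $\Delta_eP:=P_i-P_j$ for $e=(i,j)$ and $P\in\R^V$. Let $B$ be the incidence matrix, so that $(BQ)_i$ is the net outflow of $Q\in\R^E$ at the vertex $i$. The feasible fluxes form the affine space
\[
 \Qset:=\{Q\in\R^E;\ BQ=S\}.
\]
For $H\subset E$ we identify $\R^H$ with the vectors vanishing outside $H$, and write $Q_H$ for the restriction of $Q$ to $H$. The \emph{number of loops} of $H$ is
\[
 \beta(H):=\dim(\ker B\cap\R^H)=|H|-|V|+\#\{\text{components of }(V,H)\}.
\]
We call $H$ \emph{admissible} if $\Qset\cap\R^H\ne\emptyset$, that is, if $S$ sums to zero on each component of $(V,H)$. Conductivities are vectors $C\in\Cset:=[0,\infty)^E$. We call $C$ admissible if $\supp C$ is admissible, and \emph{positive} if $\supp C=E$. The admissible conductivities form a relatively open subset of $\Cset$.

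Fix $\nu>0$, $0<\gamma<1$ and a rheological exponent $\eta>0$, and put $r:=1/\eta$. The Kirchhoff law for the pressures $P$ and the fluxes $Q$ reads
\begin{equation}\label{eq:kirch}
 Q_e=C_ev_e,\qquad v_e:=\Big|\frac{\Delta_eP}{L_e}\Big|^\eta\sign(\Delta_eP),\qquad BQ=S.
\end{equation}
The Newtonian model of \cite{HC,HV} is the case $\eta=1$. Define
\[
 \G[C,Q]:=\sum_{e\in E}\Big(\frac{|Q_e|^{1+r}}{C_e^{r}}+\frac\nu\gamma C_e^\gamma\Big)L_e,
\]
with the conventions $0/0=0$ and $q/0=+\infty$ for $q>0$. We use the following form of Thomson's principle \cite[Lemmas 5 and 10]{AHN}. System \eqref{eq:kirch} is solvable exactly when $C$ is admissible. In that case $P$ is unique up to a constant on each component of $(V,\supp C)$, and the flux $Q[C]$ is the unique minimizer of $\G[C,\cdot]$ on $\Qset$. The energy is
\begin{equation}\label{eq:energy}
 \E[C]:=\min_{Q\in\Qset}\G[C,Q],
\end{equation}
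and it is finite exactly for admissible $C$. We denote its pumping part by $\Ekin[C]:=\E[C]-\frac\nu\gamma\sum_eL_eC_e^\gamma$ and its sublevel sets by
\[
 X_c:=\{C\in\Cset;\ \E[C]\le c\},\qquad c\in\R.
\]
The letter $K$ stands for positive constants that may change from line to line.

\subsection{Critical points}

By Lemma \ref{lem:cont} of the Appendix, the sets $X_c$ are compact, $\E$ and $Q[\cdot]$ are continuous at admissible points, and
\begin{equation}\label{eq:grad}
 \frac{\partial\E}{\partial C_e}=\nu L_eC_e^{\gamma-1}(1-\rho_e),\qquad
 \rho_e=\rho_e[C]:=\frac{r\,|Q_e[C]|^{1+r}}{\nu\,C_e^{\gamma+r}},\qquad\text{if }C_e>0.
\end{equation}
We set $\rho_e:=0$ if $C_e=0$. At such an edge the one-sided derivative of $\E$ is $+\infty$, because $\Ekin$ is locally Lipschitz (Lemma \ref{lem:sens}). The first-order conditions on $\Cset$ therefore involve only the support.

\begin{definition}
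An admissible $C$ is a \emph{critical point} if $\rho_e[C]=1$ for all $e\in\supp C$. Its \emph{index} is the Morse index of the restriction of $\E$ to the conductivities with the same support.
\end{definition}

\subsection{Reduced energy and flow patterns}

For fixed $Q$, the $e$-th term of $\G[C,Q]$ decreases in $C_e$ up to the value
\[
 \widehat C_e[Q]:=\big(r|Q_e|^{1+r}/\nu\big)^{1/(\gamma+r)}
\]
and increases afterwards. This gives the usual reduced energy (cf.\ \cite[Lemma 11]{AHN})
\begin{equation}\label{eq:J}
 \J[Q]:=\min_{C\in\Cset}\G[C,Q]=\G[\widehat C[Q],Q]=\kappa\sum_{e\in E}L_e|Q_e|^m,
 \qquad m:=\frac{\gamma(1+r)}{\gamma+r}\in(0,1),
\end{equation}
where $\kappa:=\nu(1/r+1/\gamma)(r/\nu)^{\gamma/(\gamma+r)}$. An admissible $C$ is critical if and only if $C=\widehat C[Q[C]]$.

The \emph{flow pattern} of $Q\in\Qset$ is the vector $(\sign Q_e)_{e\in E}$, viewed as an orientation of $\supp Q$. A \emph{cell} is a nonempty set consisting of all $Q\in\Qset$ with a given pattern. A cell $F$ with support $H$ is a convex polyhedron that is open in $\Qset\cap\R^H$, so $\dim F=\beta(H)$. Its relative boundary $\overline F\setminus F$ is a union of cells of smaller dimension. The function $\J$ is smooth on $F$ and strictly concave on $\overline F$.

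The recession cone of $\overline F$ consists of the circulations on $H$ that follow the orientation. Hence $F$ is bounded if and only if its pattern has no directed cycle. The bounded cells form a finite polytopal complex, whose union we denote by $\K$.

\section{Structure of the energy landscape for $\gamma<1$}\label{sec:structure}

\subsection{Critical points correspond to acyclic flow patterns}

A spanning tree carries exactly one feasible flux, and this flux is a cell of dimension zero. The following theorem extends \cite[Theorem 1]{HV} from these cells to cells of every dimension.

\begin{theorem}\label{thm:crit}
Let $0<\gamma<1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] For each bounded cell $F$ there is exactly one critical point $C^F$ with flux in $F$, and there are no other critical points. The flux $Q^F$ of $C^F$ is the unique maximizer of $\J$ on $\overline F$. Moreover, $C^F=\widehat C[Q^F]$ and $\E[C^F]=\J[Q^F]$.
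\item[(ii)] Let $C^*$ be a critical point with support $H$. Equip $\R^H$ with the scalar product $\langle x,y\rangle:=\sum_{e\in H}w_ex_ey_e$, where $w_e:=\nu L_e(C_e^*)^\gamma$. There is an orthogonal projection $\Pi$ of rank $\beta(H)$ such that, for $C\in\Cset$ near $C^*$ and $x_e:=\log(C_e/C^*_e)$, $e\in H$,
\begin{equation}\label{eq:normal}
 \E[C]-\E[C^*]=\frac{\gamma+r}2\|x-\Pi x\|^2-\frac{1-\gamma}2\|\Pi x\|^2
 +\frac\nu\gamma\sum_{e\notin H}L_eC_e^\gamma+O\Big(\|x\|^3+\sum_{e\notin H}C_e\Big).
\end{equation}
In particular, $C^*$ is nondegenerate and has index $\beta(H)$. It is a strict local minimizer on $\Cset$ if $\beta(H)=0$, and it is not a local minimizer otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Q$ lie in a cell $F$ with support $H$, and put $C:=\widehat C[Q]$. On $F$ the smooth function $\G[C,\cdot]-\J$ is nonnegative and vanishes at $Q$. So $\G[C,\cdot]$ and $\J$ have the same differential at $Q$ along $F$. The function $\G[C,\cdot]$ is convex and is infinite outside $\R^H$. Hence $Q=Q[C]$ if and only if $Q$ is a stationary point of $\J$ on $F$. The critical points are therefore exactly the vectors $\widehat C[Q]$ for which $Q$ is stationary for $\J$ on its own cell.

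If $F$ is unbounded, then at every point of $F$ the derivative of $\J$ along a directed cycle of the pattern is positive. So there is no stationary point in $F$.

If $F$ is bounded, then by strict concavity $\J$ has a unique maximizer $Q^F$ on $\overline F$, and no other point of $F$ is stationary. Suppose that $Q^F\notin F$, and take $Q\in F$. Some edge has $Q^F_e=0\ne Q_e$, so
\[
 \J[Q^F+t(Q-Q^F)]-\J[Q^F]\ge\kappa L_e|Q_e|^mt^m-O(t)>0
\]
for small $t>0$. This contradiction shows that $Q^F\in F$, and (i) follows.

(ii) Let $Q^*:=Q[C^*]$. Since $Q_e^*\ne0$ on $H$, the function $\G$ is smooth near $(C^*,Q^*)$ in $\R^H\times\R^H$, and its Hessian in $Q$ is positive definite. By the implicit function theorem and convexity, the map
\begin{equation}\label{eq:Psi}
 \Psi(C_H,S'):=\operatorname{argmin}\{\G[C_H,Q];\ Q\in\R^H,\ BQ=S'\}
\end{equation}
is smooth near $(C^*,S)$ in $\R^H\times B(\R^H)$.

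Assume first that $\supp C=H$. Write the fluxes in $\Qset\cap\R^H$ as $Q_e=Q_e^*(1+y_e)$. Then $y$ ranges over a subspace $Y\subset\R^H$ of dimension $\beta(H)$. Let $\Pi$ be the orthogonal projection onto $Y$. We have
\begin{align*}
 \G[C,Q]&=\sum_{e\in H}w_e\Big(\frac1r(1+y_e)^{1+r}\exp(-rx_e)+\frac1\gamma\exp(\gamma x_e)\Big)\\
 &=\E[C^*]+\frac{1+r}2\|y\|^2-(1+r)\langle x,y\rangle+\frac{\gamma+r}2\|x\|^2+O(\|x\|^3+\|y\|^3).
\end{align*}
Here the terms linear in $x$ cancel, and the term linear in $y$ vanishes on $Y$ because $Q^*$ minimizes $\G[C^*,\cdot]$. The minimizing $y\in Y$ depends smoothly on $x$, so it satisfies
\begin{equation}\label{eq:y}
 y=\Pi x+O(\|x\|^2).
\end{equation}
Substitution gives \eqref{eq:normal} when $\supp C=H$. For general $C$ near $C^*$, Lemma \ref{lem:sens} gives $\Ekin[C]=\Ekin[C_H]+O(\sum_{e\notin H}C_e)$, which proves \eqref{eq:normal}. The remaining claims follow because $C_e=o(C_e^\gamma)$ as $C_e\to0$.
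\end{proof}

\subsection{Sublevel sets and energy barriers}

Let $\K_c$ be the union of the bounded cells $F$ with $\E[C^F]\le c$. Since $\E[C^F]=\max_{\overline F}\J$, it is a subcomplex of $\K$. We also put $Y_c:=\{Q\in\Qset;\ \J[Q]\le c\}$.

\begin{lemma}\label{lem:retract}
There is a strong deformation retraction of $Y_c$ onto $\K_c$ that keeps $Y_c\cap\R^H$ invariant for every $H\subset E$.
\end{lemma}

\begin{proof}
Call a cell $F$ \emph{high} if $\sup_F\J>c$. Since $\J$ is coercive, $\K_c$ is the union of the cells that are not high. High cells of dimension zero do not meet $Y_c$.

Let $F$ be a high cell of positive dimension, and choose $Q^0\in F$ with $\J[Q^0]>c$. Let $g$ be the Minkowski functional of $\overline F-Q^0$ in the linear span of this set. It is continuous because $F$ is convex and relatively open. For $Q\in\overline F\cap Y_c$ put $\varphi(s):=\J[Q^0+s(Q-Q^0)]$. This function is concave as long as the ray stays in $\overline F$, and $\varphi(0)>c\ge\varphi(1)$. For such $s\ge1$ it therefore decreases at least linearly. Since $\varphi\ge0$, the ray leaves $\overline F$, so $0<g(Q-Q^0)\le1$. Move $Q$ along the ray to
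\[
 Q^0+\frac{Q-Q^0}{g(Q-Q^0)}\in\overline F\setminus F.
\]
This defines a strong deformation retraction of $\overline F\cap Y_c$ onto $(\overline F\setminus F)\cap Y_c$.

We remove the high cells from $Y_c$ in this way, one at a time, in order of decreasing dimension. Every cell with $F$ in its boundary is high, so it has been removed before $F$. The part of the current set outside $F$ is thus closed, and the retraction extends continuously to it by the identity. At the end only $\K_c$ remains. Each step moves a point within the closure of its own cell, so supports never grow.
\end{proof}

\begin{theorem}\label{thm:top}
Let $0<\gamma<1$, $\eta>0$ and $c\in\R$. There is a homotopy equivalence $X_c\to\K_c$ that maps each critical point $C^F\in X_c$ to $Q^F$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:J}, we have $\J[Q[C]]\le\E[C]$ and $\E[\widehat C[Q]]\le\J[Q]$. This gives continuous maps $Q[\cdot]:X_c\to Y_c$ and $\widehat C:Y_c\to X_c$. We show that linear interpolation makes both compositions homotopic to the identity.

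If $C^t$ lies on the segment from $C$ to $\widehat C[Q[C]]$, the monotonicity of each term of $\G$ gives
\[
 \E[C^t]\le\G[C^t,Q[C]]\le\G[C,Q[C]]=\E[C].
\]
If $Q^t$ lies on the segment from $Q$ to $Q[\widehat C[Q]]$, the convexity of $\G$ in the flux gives
\[
 \J[Q^t]\le\G[\widehat C[Q],Q^t]\le\G[\widehat C[Q],Q]=\J[Q].
\]
Hence $Q[\cdot]$ is a homotopy equivalence. We compose it with the retraction of Lemma \ref{lem:retract}, which fixes $Q^F$.
\end{proof}

For a local minimizer $C^*$, let $c^*$ be the least value of $\E[C^F]$ over the bounded one-dimensional cells $F$ with endpoint $Q[C^*]$. We set $c^*:=+\infty$ if there is no such cell. Theorem \ref{thm:crit} gives $c^*>\E[C^*]$. The next result shows that $c^*-\E[C^*]$ is the exact depth of the minimum.

\begin{corollary}\label{cor:barrier}
Two distinct local minimizers are joined by a path in $X_c$ if and only if their fluxes are joined by a chain of bounded one-dimensional cells $F$ with $\E[C^F]\le c$.

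Moreover, let $W_c$ be the path component of $X_c$ containing a local minimizer $C^*$. If $\E[C^*]\le c<c^*$, then $C^*$ is the only critical point in $W_c$ and the only minimizer of $\E$ on $W_c$. If $c^*<\infty$, then $W_{c^*}$ contains another local minimizer.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:top}, the path components of $X_c$ are the preimages of the components of $\K_c$. In particular, they are compact and relatively open in $X_c$. Two vertices of a polytopal complex lie in the same component exactly when they are joined in its one-skeleton. This proves the first and the last claim.

For $c<c^*$ the vertex $Q[C^*]$ is isolated in $\K_c$, so $W_c$ contains no other critical point. A minimizer of $\E$ on $W_c$ is a local minimizer on $\Cset$. It is therefore critical and equals $C^*$.
\end{proof}

\begin{remark}
Suppose that $\supp C^*$ is a spanning tree. The cells defining $c^*$ arise by adding one edge and pushing flux around the resulting cycle, in either direction, until the flux of a tree edge vanishes. So $c^*$ is found from at most $2\beta(E)$ concave maximizations in one variable.
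\end{remark}

\subsection{The number of critical points}

Let $N(H)$ be the number of critical points with support $H$, and $N_k$ the number with index $k$. We call $S$ \emph{generic} if $\sum_{i\in W}S_i\ne0$ for all $\emptyset\ne W\subsetneq V$. One source with sinks at all other vertices is an example. We recall that $T_G(1,y)=\sum_H(y-1)^{\beta(H)}$, where the sum runs over the $H\subset E$ for which $(V,H)$ is connected.

\begin{theorem}\label{thm:count}
Let $0<\gamma<1$ and $\eta>0$. For every $H\subset E$,
\begin{equation}\label{eq:NH}
 N(H)=(-1)^{\beta(H)}\sum_{H'\subset H\text{ admissible}}(-1)^{|H\setminus H'|}.
\end{equation}
If $S$ is generic, then
\begin{equation}\label{eq:tutte}
 \sum_{k\ge0}N_kt^k=\sum_{(V,H)\text{ connected}}(-t)^{\beta(H)}(1+t)^{|E\setminus H|}
 =(1+t)^{\beta(E)}\,T_G\Big(1,\frac1{1+t}\Big).
\end{equation}
For arbitrary $S$, the number $N_k$ is at most the coefficient of $t^k$ on the right-hand side.
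\end{theorem}

\begin{proof}
Let $H$ be admissible. Take $c$ so large that $Y_c$ meets $\R^H$ and contains the convex hull of $\K$. By Lemma \ref{lem:retract}, the inclusion $\K\cap\R^H\subset Y_c\cap\R^H$ is a homotopy equivalence. It factors through the convex hull of $\K\cap\R^H$, so $\K\cap\R^H$ is contractible. If $H$ is not admissible, this complex is empty. By Theorem \ref{thm:crit}, its Euler characteristic is
\[
 \sum_{H'\subset H}(-1)^{\beta(H')}N(H'),
\]
and this sum thus equals $1$ for admissible $H$ and $0$ otherwise. M\"obius inversion gives \eqref{eq:NH}.

For generic $S$, a set $H$ is admissible exactly when $(V,H)$ is connected. For admissible $H'\subset H$ we then have $\beta(H)=\beta(H')+|H\setminus H'|$, so
\[
 N(H)\,t^{\beta(H)}=\sum_{H'\subset H\text{ admissible}}(-t)^{\beta(H')}t^{|H\setminus H'|}.
\]
Summing over $H$ gives the first identity in \eqref{eq:tutte}. The second follows from $|E\setminus H|=\beta(E)-\beta(H)$.

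For arbitrary $S$, choose a generic $S'$ with zero sum close to $S$. Let $F$ be a bounded cell for $S$ with support $H$, and choose a minimal edge set $A$ such that $(V,H\cup A)$ is connected. The edges of $A$ are bridges of this graph, so $\beta(H\cup A)=\beta(H)$. Add to $Q^F$ the flux with sources $S'-S$ on a spanning tree of $H\cup A$. If $S'$ is close enough to $S$, the signs on $H$ do not change, for any of the finitely many $F$. The new flux is nonzero on $A$ because $S'$ is generic. Its pattern has no directed cycle, so it defines a bounded cell $F'$ for $S'$ with $\dim F'=\dim F$.

The edges of $A$ are exactly those bridges of $H\cup A$ whose two sides have zero sum of $S$. Hence $F'$ determines $F$. The map $F\mapsto F'$ is therefore injective, and the upper bound follows.
\end{proof}

\subsection{Two examples}

Consider the triangle with unit lengths and sources $1,-1/3,-2/3$ from \cite{HV}, and take $\eta=\nu=1$ and $\gamma=1/2$. If $q$ is the flux from the first vertex to the second, then
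\[
 \J=3\big(|q|^{2/3}+|q-1/3|^{2/3}+|1-q|^{2/3}\big).
\]
The complex $\K$ is the interval $[0,1]$ with vertices $0$, $1/3$ and $1$. These are the three trees, with energies of about $4.44$, $3.73$ and $5.29$. The two open intervals between them carry the two saddles, with energies of about $4.60$ and $5.50$. Accordingly, the polynomial \eqref{eq:tutte} is $3+2t$.

Next, let $Z_n$ be the total number of critical points on the complete graph with $n$ vertices and generic sources, and put $Z_1:=1$. By \eqref{eq:tutte}, $(-1)^{n-1}Z_n$ is the sum of $(-1)^{|H|}2^{|E\setminus H|}$ over the connected $(V,H)$. The same sum over all $H$ equals $1$. Sorting its terms by the component of a fixed vertex gives
\[
 \sum_{k=1}^n\binom{n-1}{k-1}(-1)^{k-1}2^{k(n-k)}Z_k=1.
\]
Thus $Z_3=5$, $Z_4=79$, $Z_5=3377$, $Z_6=362\,431$ and $Z_7=93\,473\,345$. The sources of the seven-vertex example in \cite{HV} are generic. For every $\gamma\in(0,1)$, the energy \eqref{eq:energy} on that graph has $Z_7$ critical points, of which $7^5=16\,807$ are local minimizers.

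\section{Long-time behavior of the adaptation dynamics}\label{sec:dyn}

We consider the adaptation laws
\begin{equation}\label{eq:ode}
 \dot C_e=\sigma_eC_e^{a}\big(\rho_e[C]^b-1\big),
\end{equation}
with parameters
\begin{equation}\label{eq:par}
 \sigma_e>0,\qquad a\in\R,\qquad \frac{\max\{1,\eta\}}{1+\eta}\le b\le1.
\end{equation}
A \emph{solution} is a continuous curve of admissible conductivities such that each $C_e$ satisfies \eqref{eq:ode} while it is positive, and stays zero once it has vanished. The family contains three standard models.
\begin{itemize}
\item The choice $b=1$, $a=\gamma-1$, $\sigma_e=\nu L_e$ gives the Euclidean gradient flow of \cite[Theorem 3]{AHN}. Other values of $a$ give weighted gradient flows.
\item The choice $\eta=a=b=1$ gives the adaptation law of \cite{HC}.
\item The choice $\eta=a=\nu=\sigma_e=1$, $b=1/(1+\gamma)$ gives the Physarum dynamics $\dot C_e=|Q_e|^\mu-C_e$ of \cite{TKN}, with $\mu=2/(1+\gamma)\in(1,2)$.
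\end{itemize}
Both parts of the next theorem apply to all three.

\begin{theorem}\label{thm:dyn}
Let $0<\gamma<1$ and $\eta>0$, and assume \eqref{eq:par}.
\begin{enumerate}
\item[(i)] For every positive initial datum, \eqref{eq:ode} has a unique global solution, and it converges to a critical point. If $a<1$, the support of the solution equals that of its limit after a finite time.
\item[(ii)] Assume in addition that $a<1$ or $\eta\ge1$. For every critical point $C^*$, the positive initial data whose solutions converge to $C^*$ form a set of Hausdorff dimension $|E|-\beta(\supp C^*)$. This set is open if $C^*$ is loop-free. Consequently, for an open set of initial data of full measure in $(0,\infty)^E$, the limit is a loop-free strict local minimizer.
\end{enumerate}
\end{theorem}

\subsection{Continuation beyond the extinction of edges}

Put $u_e:=\rho_e^b$ and $\delta:=b(1-\gamma)\in(0,1)$. By Lemma \ref{lem:u} of the Appendix, $u$ is continuous at admissible points, and for every $c$ there is $K$ such that
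\begin{equation}\label{eq:holder}
 u_e[C]\le KC_e^\delta,\qquad
 |u[C]-u[C']|\le K\sum_{f\in E}\big|C_f^\delta-(C'_f)^\delta\big|\qquad\text{for }C,C'\in X_c.
\end{equation}
We use the variables $z_e:=C_e^{1-a}/(1-a)$ if $a\ne1$, and $z_e:=\log C_e$ if $a=1$. Let $C_e=\psi(z_e)$ be the inverse map, so that $\psi'=\psi^a$ where $\psi>0$. For $a<1$ we extend it by $\psi(s):=0$ for $s\le0$. Then \eqref{eq:ode} becomes
\begin{equation}\label{eq:z}
 \dot z_e=\Phi_e(z):=\sigma_e\big(u_e[\psi(z)]-1\big).
\end{equation}
The field $\Phi$ is continuous on the open set where $\psi(z)$ is defined and admissible.

If $a\ge1$, the bound $\dot z_e\ge-\sigma_e$ shows that no edge vanishes in finite time. If $a<1$, we continue $z_e$ with slope $-\sigma_e$ after $C_e$ has vanished, which is what \eqref{eq:z} prescribes for $z_e\le0$. In both cases, for positive initial data, the solutions of \eqref{eq:ode} and \eqref{eq:z} correspond one to one. The variable $z_e$ records when an edge vanished, and this makes the flow injective.

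\begin{lemma}\label{lem:flow}
For every initial datum in the domain of $\Phi$, system \eqref{eq:z} has a unique solution on $[0,\infty)$, and $\E[\psi(z)]$ is nonincreasing along it. For all $c\in\R$ and $T>0$ there is $K$ such that any two solutions with initial energies at most $c$ satisfy
\begin{equation}\label{eq:bilip}
 K^{-1}|z(0)-z'(0)|\le|z(t)-z'(t)|\le K|z(0)-z'(0)|,\qquad 0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Local solutions exist by Peano's theorem. The support of $C=\psi(z)$ can only shrink, so it changes finitely often. At all other times \eqref{eq:grad} gives
\begin{equation}\label{eq:diss}
 \frac{d}{dt}\E[C]=-\nu\sum_{e\in\supp C}\sigma_eL_eC_e^{\gamma+a-1}(\rho_e-1)(\rho_e^b-1)\le0.
\end{equation}
As $\E$ is continuous, a solution with initial energy at most $c$ stays in $\psi^{-1}(X_c)$. This set is closed in $\R^E$ and $\Phi$ is bounded on it, so solutions are global.

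It remains to prove \eqref{eq:bilip}, which implies uniqueness. If $a\ge1-\delta$, then $\psi^\delta$ is Lipschitz on every half-line on which $\psi$ is bounded. By \eqref{eq:holder}, $\Phi$ is Lipschitz on $\psi^{-1}(X_c)$, and Gronwall's inequality gives \eqref{eq:bilip}.

If $a<1-\delta$, then $\psi(s)^\delta$ is a multiple of $s_+^\theta$ with $\theta:=\delta/(1-a)\in(0,1)$. For $s\ne0$ and $s'\in\R$,
\[
 |s_+^\theta-(s')_+^\theta|\le|s|^{\theta-1}|s-s'|.
\]
For $s,s'>0$ this follows from concavity. If exactly one of them is positive, the left-hand side is at most $|s-s'|^\theta$, and $|s-s'|\ge|s|$. If neither is positive, it vanishes. Hence \eqref{eq:holder} yields
\[
 |\dot z-\dot z'|\le K\Big(\sum_{f\in E}|z_f(t)|^{\theta-1}\Big)|z-z'|.
\]
By the first bound in \eqref{eq:holder}, there is $\eps>0$, depending on $c$ but not on the solution, such that $\dot z_f\le-\sigma_f/2$ whenever $z_f\le\eps$. So $z_f$ crosses $[-\eps,\eps]$ at most once, and
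\[
 \int_0^T|z_f(t)|^{\theta-1}\,dt\le T\eps^{\theta-1}+\frac2{\sigma_f}\int_{-\eps}^\eps|s|^{\theta-1}\,ds<\infty.
\]
Gronwall's inequality, applied forward and backward in time, gives \eqref{eq:bilip}.
\end{proof}

\subsection{Every trajectory converges}

\begin{proof}[Proof of Theorem \ref{thm:dyn}(i)]
Existence and uniqueness are contained in Lemma \ref{lem:flow}. Let $c$ be the initial energy, and put
\[
 h[C]:=\sum_{e\in E}C_e^{\,p}(\rho_e-1)(\rho_e^b-1),\qquad p:=\max\{1,\gamma+a-1\}.
\]
On the compact set $X_c$ the function $h$ is continuous and nonnegative, and it vanishes exactly at the critical points. By \eqref{eq:diss}, $h[C(t)]$ is integrable on $[0,\infty)$.

The curve $C(t)$ is uniformly continuous, because $\dot z$ is bounded and $\psi$ is uniformly continuous on half-lines on which it is bounded. So $h[C(t)]$ is uniformly continuous and therefore tends to zero. Thus every limit point of $C(t)$ is critical. The set of limit points is nonempty and connected, and by Theorem \ref{thm:crit} it is finite. Hence $C(t)$ converges to a critical point $C^*$.

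For $e\notin\supp C^*$ we have $\dot z_e\to-\sigma_e$, so
\begin{equation}\label{eq:minusinf}
 z_e(t)\to-\infty\qquad\text{as }t\to\infty.
\end{equation}
If $a<1$, such an edge vanishes in finite time. The edges of $\supp C^*$ never vanish.
\end{proof}

\subsection{Each loop costs one dimension}

\begin{proof}[Proof of Theorem \ref{thm:dyn}(ii)]
Let $H:=\supp C^*$, $I:=E\setminus H$ and $k:=\beta(H)$. Let $z_H^*$ be the value of $z_H$ at $C^*$.

\smallskip\noindent\emph{Step 1: Linearization on the support.}
For $C_I=0$, the field $\Phi_H$ is a smooth function of $z_H$ near $z_H^*$, by \eqref{eq:Psi}. In the notation of Theorem \ref{thm:crit}, $\log\rho_e=(1+r)\log(1+y_e)-(\gamma+r)x_e$. By \eqref{eq:y}, the derivative of $\log\rho$ with respect to $x$ at $x=0$ is
\[
 M:=(1-\gamma)\Pi-(\gamma+r)(\mathrm{Id}-\Pi).
\]
The Jacobian of $\Phi_H$ at $z_H^*$ is therefore $A:=b\diag(\sigma_e)\,M\diag((C_e^*)^{a-1})$. It is similar to $\Lambda^{1/2}M\Lambda^{1/2}$, where $\Lambda:=b\diag(\sigma_e(C_e^*)^{a-1})$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle$ and congruent to $M$. So $A$ is diagonalizable, with $k$ positive and $|H|-k$ negative eigenvalues.

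Choose linear coordinates $(\xi,\zeta)\in\R^k\times\R^{|H|-k}$ for $z_H-z_H^*$ in which $A$ is diagonal, with entries at least $\lambda>0$ on $\xi$ and at most $-\lambda$ on $\zeta$. Put $\chi:=(\zeta,z_I)\in\R^{|E|-k}$. From now on we use the Euclidean norm in the coordinates $(\xi,\chi)$.

\smallskip\noindent\emph{Step 2: The remainder has a small Lipschitz constant.}
We claim that, for small $\eps$ and large $R$, the map $z\mapsto\Phi(z)-(A(z_H-z_H^*),0)$ has Lipschitz constant at most $\lambda/4$ on the box
\[
 U:=\{z;\ |z_e-z_e^*|<\eps\text{ for }e\in H,\ z_e<-R\text{ for }e\in I\}.
\]
If $a<1$, then $C_I=0$ on $U$ and $\Phi_I$ is constant there, so the claim follows from Step 1.

Now let $a\ge1$ and $\eta\ge1$. Then $C=\psi(z)$ is positive on $U$, and it is uniformly close to $C^*$ for small $\eps$ and large $R$. It suffices to show that the $e$-th component of the remainder has an arbitrarily small Lipschitz constant in each single variable $z_f$. We use the upper partial derivative $D_f$ defined in the Appendix.

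If $e\in I$ or $f\in I$, the linear part does not contribute. Since $\psi'=\psi^a$ and $a\ge1$, the required constant is controlled by $C_f^aD_fu_e\le K\min\{C_e,C_f\}^\delta$; see \eqref{eq:Du}. This is small.

For $e,f\in H$, we regard the fluxes through $I$ as additional sources for the network $H$. The pressure and $Q_H$ solve the Kirchhoff law on $H$ with sources $S-BQ_I$, so $Q_H=\Psi(C_H,S-BQ_I)$. Thus $\Phi_H=\Theta(z_H,BQ_I)$, where $\Theta$ is smooth near $(z_H^*,0)$ in $\R^H\times B(\R^H)$, and its derivative in the first argument at that point is $A$. Because $\eta\ge1$, each $v_g$ is a locally Lipschitz function of $\Delta_gP$. Lemma \ref{lem:sens} then gives
\[
 |Q_g|\le KC_g,\qquad D_fQ_g\le KC_g/C_f\qquad\text{for }g\in I,\ f\in H.
\]
So $BQ_I$ and its Lipschitz constant in $z_f$ are both small, and the claim follows.

\smallskip\noindent\emph{Step 3: Upper bound for the dimension.}
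Let $\Gamma$ be the set of points whose forward orbits stay in $U$. Let $(\bar\xi,\bar\chi)$ be the difference of two such orbits, and put $\omega:=|\bar\xi|^2-|\bar\chi|^2$. By Step 2,
\[
 \tfrac12\dot\omega\ge\lambda|\bar\xi|^2-\tfrac\lambda4\big(|\bar\xi|^2+|\bar\chi|^2\big)\ge\tfrac\lambda4\,\omega.
\]
If $\omega(0)>0$, then $\omega$ grows exponentially. This is impossible because $\xi$ is bounded on $U$. Hence $|\bar\xi(0)|\le|\bar\chi(0)|$, and $\Gamma$ is a Lipschitz graph over a subset of $\R^{|E|-k}$.

By \eqref{eq:minusinf}, every solution converging to $C^*$ lies in $\Gamma$ at some integer time $n$. By the lower bound in \eqref{eq:bilip}, the initial data with energy at most $c$ and $z(n)\in\Gamma$ form a Lipschitz image of a subset of $\Gamma$. The basin is covered by these sets for $n,c\in\mathbb N$. Since $\psi$ is a diffeomorphism on positive data, the basin has Hausdorff dimension at most $|E|-k$.

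\smallskip\noindent\emph{Step 4: Lower bound and openness.}
Consider
\[
 \mathcal N:=\{z;\ |\xi|\le\eps_1,\ |\zeta|\le\eps_1,\ \psi(z_e)\le\eps_2\text{ for }e\in I\}.
\]
Choose first $\eps_1$ and then $\eps_2$ so small that $C^*$ is the only critical point in the closure of $\psi(\mathcal N)$, and that on $\mathcal N$
\[
 \xi\cdot\dot\xi>0\ \text{ if }|\xi|=\eps_1,\qquad
 \zeta\cdot\dot\zeta<0\ \text{ if }|\zeta|=\eps_1,\qquad
 \dot z_e<0\ \text{ for }e\in I.
\]
These inequalities hold for $C_I=0$ by Step 1 and \eqref{eq:z}, and they persist for small $C_I$ by the continuity of $u$. A solution can thus leave $\mathcal N$ only through $|\xi|=\eps_1$, and it crosses this part of the boundary transversally. A solution that stays in $\mathcal N$ converges to $C^*$ by the proof of part (i).

If $k=0$, then $\mathcal N$ is forward invariant. Every solution converging to $C^*$ enters its interior, and by \eqref{eq:bilip} so do all nearby solutions. The basin is therefore open and nonempty.

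If $k\ge1$, fix $\chi=(\zeta,z_I)$ with $|\zeta|<\eps_1$ and $0<\psi(z_e)<\eps_2$ for $e\in I$. Suppose that every solution starting at $(\xi,\chi)$ with $|\xi|\le\eps_1$ leaves $\mathcal N$. By transversality and \eqref{eq:bilip}, the exit time is continuous in $\xi$, and it is zero for $|\xi|=\eps_1$. The $\xi$-coordinate of the exit point is then a continuous retraction of a $k$-dimensional ball onto its boundary, which does not exist. So for each such $\chi$ some point $(\xi,\chi)$ lies in the basin, and its conductivities are positive. The projection of the basin to the $\chi$-coordinates has nonempty interior, so the basin has dimension at least $|E|-k$.

Finally, there are finitely many critical points, and the basins of those with loops are null sets. Together with part (i), this proves the last assertion.
\end{proof}

\begin{remark}
A solution with positive initial datum in the set $W_c$ of Corollary \ref{cor:barrier}, with $c<c^*$, stays in $W_c$ and so converges to $C^*$. This holds for every law \eqref{eq:ode}--\eqref{eq:par}. The extra assumption in Theorem \ref{thm:dyn}(ii) is used only in Step 2. We do not know whether the upper bound for the dimension remains true when $a\ge1$ and $\eta<1$.
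\end{remark}

\section{Appendix}

\subsection{Continuity of the energy}

\begin{lemma}\label{lem:cont}
The sets $X_c$ are compact, and $\E$ and $Q[\cdot]$ are continuous at every admissible point. On the conductivities with a fixed admissible support, $\E$ is continuously differentiable and satisfies \eqref{eq:grad}.
\end{lemma}

\begin{proof}
Let $C^n\to C$ with $\E[C^n]$ bounded. The fluxes $Q[C^n]$ are bounded, since $\J[Q[C^n]]\le\E[C^n]$. Along any subsequence with $Q[C^n]\to Q$, the lower semicontinuity of $\G$ gives
\[
 \E[C]\le\G[C,Q]\le\liminf\E[C^n].
\]
So $X_c$ is closed, and it is bounded because of the metabolic term. If $C$ is admissible and $C^n\to C$ is arbitrary, then also
\[
 \limsup\E[C^n]\le\lim\G[C^n,Q[C]]=\E[C].
\]
Hence $\E[C^n]\to\E[C]$, and $Q=Q[C]$ by uniqueness of the minimizer.

For $C$ and $C'$ with the same admissible support, \eqref{eq:energy} gives
\[
 \G[C',Q[C']]-\G[C,Q[C']]\le\E[C']-\E[C]\le\G[C',Q[C]]-\G[C,Q[C]].
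\]
Since $Q[\cdot]$ is continuous, the derivative of $\E$ is the derivative of $\G$ in its first argument at $(C,Q[C])$. This is \eqref{eq:grad}.
\end{proof}

\subsection{Sensitivity of the Kirchhoff law}

For a function $\varphi$ of positive conductivities and an edge $f$, put
\[
 D_f\varphi(C):=\limsup_{h\to0}\frac{|\varphi(C+h\mathbf 1_f)-\varphi(C)|}{|h|},
\]
where $\mathbf 1_f$ is the $f$-th unit vector. For continuous $\varphi$, a continuous upper bound for $D_f\varphi$ can be integrated along segments parallel to $\mathbf 1_f$.

\begin{lemma}\label{lem:sens}
Let $C^0$ be admissible. There are a cube $\mathcal U$ centered at $C^0$ and a constant $K$ such that, for all positive $C\in\mathcal U$ and all $e,f\in E$,
\begin{equation}\label{eq:sens}
 |\Delta_eP|+|v_e|\le K,\qquad D_fv_e\le\frac K{C_e},\qquad D_f(\Delta_eP)\le\frac K{C_f}.
\end{equation}
Moreover, $\Ekin$ is Lipschitz on $\mathcal U\cap\Cset$.
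\end{lemma}

\begin{proof}
Let $H:=\supp C^0$, and choose $\mathcal U$ so that $C_g\ge C^0_g/2$ for $g\in H$. Let $e$ be an edge with $\Delta_eP\ne0$. Take $t$ strictly between the values of $P$ at its ends, and put $W:=\{i;\ P_i>t\}$. Every edge between $W$ and its complement carries a positive flux out of $W$. Hence
\[
 0<|Q_e|\le\sum_{i\in W}S_i\le\sum_{i\in V}|S_i|.
\]
So all fluxes are bounded, and therefore $v_g$ and $\Delta_gP$ are bounded for $g\in H$. Also, $W$ is not a union of components of $(V,H)$, because its total source is positive. Some edge of $H$ thus crosses the level $t$. Integrating in $t$ gives $|\Delta_eP|\le\sum_{g\in H}|\Delta_gP|$, which proves the first bound in \eqref{eq:sens}. Since $\partial\Ekin/\partial C_e=-rL_e|v_e|^{1+r}$, the function $\Ekin$ is Lipschitz on the positive part of $\mathcal U$, and by continuity on $\mathcal U\cap\Cset$.

Now let $C':=C+h\mathbf 1_f$ be positive, and let $P',Q',v'$ be the corresponding quantities. Put $q:=Q'-Q$ and $\pi:=P'-P$. Then $Bq=0$. For every $e$, the numbers $v'_e-v_e$ and $\Delta_e\pi$ have the same sign. For $e\ne f$, so does $q_e=C_e(v'_e-v_e)$. Since $\sum_eq_e\Delta_e\pi=0$, it follows that $q_f(v'_f-v_f)\le0$. The identity $q_f-C'_f(v'_f-v_f)=hv_f$ then gives
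\begin{equation}\label{eq:edgef}
 |q_f|+C'_f\,|v'_f-v_f|=|h|\,|v_f|.
\end{equation}

Let $e\ne f$ satisfy $\Delta_e\pi\ne0$. Take $t$ strictly between the values of $\pi$ at its ends, and put $W:=\{i;\ \pi_i>t\}$. Every edge other than $f$ between $W$ and its complement carries a positive amount of $q$ out of $W$, while the net outflow is zero. So $f$ also crosses the level $t$, and $|q_e|\le|q_f|$. As $t$ was arbitrary, we obtain
\begin{equation}\label{eq:compare}
 |q_e|\le|q_f|,\qquad|\Delta_e\pi|\le|\Delta_f\pi|.
\end{equation}
These inequalities are trivial for the remaining edges.

From \eqref{eq:edgef} and \eqref{eq:compare} we get $D_fv_e\le|v_f|/C_e$ for all $e$, including $e=f$. Next, $\Delta_fP=L_f|v_f|^r\sign v_f$, and $|v'_f-v_f|\le|v_f||h|/C'_f$ by \eqref{eq:edgef}. Hence $D_f(\Delta_fP)\le r|\Delta_fP|/C_f$. By \eqref{eq:compare}, the same bound holds for $D_f(\Delta_eP)$.
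\end{proof}

\begin{lemma}\label{lem:u}
Assume \eqref{eq:par}, and let $u_e=\rho_e^b$ and $\delta=b(1-\gamma)$. Then $u$ is continuous at admissible points and satisfies \eqref{eq:holder}. For positive $C$ in the cube $\mathcal U$ of Lemma \ref{lem:sens},
\begin{equation}\label{eq:Du}
 C_f\,D_fu_e\le K\min\{C_e,C_f\}^\delta\qquad\text{for all }e,f\in E.
\end{equation}
\end{lemma}

\begin{proof}
For positive $C\in\mathcal U$ we have $u_e=(r/\nu)^bC_e^\delta s_e$, where
\[
 s_e:=|v_e|^{b(1+r)}=|\Delta_eP/L_e|^{b(1+\eta)}.
\]
Both exponents are at least $1$ by \eqref{eq:par}. So $s_e$ is a locally Lipschitz function of $v_e$, and also of $\Delta_eP$. We may therefore use both derivative bounds in \eqref{eq:sens}, and obtain $s_e\le K$ and $D_fs_e\le K/\max\{C_e,C_f\}$. Hence $u_e\le KC_e^\delta$ and, since $\delta<1$,
\[
 C_fD_fu_e\le\frac{KC_e^\delta C_f}{\max\{C_e,C_f\}}\le K\min\{C_e,C_f\}^\delta.
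\]

By Lemma \ref{lem:cont}, $u_e$ is continuous at admissible points with $C_e>0$. The bound $u_e\le KC_e^\delta$ thus extends to $\mathcal U\cap\Cset$, and it gives continuity where $C_e=0$ as well. Integrating $D_fu_e\le KC_f^{\delta-1}$ in one coordinate at a time shows that $u$ is Lipschitz in the variables $(C_f^\delta)_{f\in E}$ on the positive part of $\mathcal U$, and by continuity on $\mathcal U\cap\Cset$. Since $X_c$ is compact, these local bounds imply \eqref{eq:holder}.
\end{proof}

\end{document}
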